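**Note**

Claude

*Autonomous unpublished manuscript*

# The extension complexity of the permutahedron of series-parallel posets

**Abstract**

A minimal linear description is known for the convex hull $Perm(P)$ of the linear extensions of a series-parallel poset $P$. We ask how many inequalities are needed when additional variables are allowed. For every series-parallel poset on $n$ elements we determine this number up to a factor $O(\log^2 n)$. It lies between $\Omega(W/\log n)$ and $O(W\log n)$, where $W$ is the total size of the parallel nodes in the canonical decomposition tree of $P$. The lower bound extends to arbitrary posets. In particular, some rooted trees require $\Omega(n^2/\log n)$ inequalities, so Goemans' bound $O(n\log n)$ for the ordinary permutahedron does not carry over to trees. In contrast, for series-parallel $P$ the polytope $Perm(P)$ is always a Minkowski difference of two polytopes of extension complexity $O(n\log^4 n)$.

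## 1. Extended formulations of the permutahedron of a poset

Our notation is that of [16]. Throughout, $P$ is a poset on $n\ge 2$ elements, logarithms have base 2, and $t_+=\max\{t,0\}$. A linear extension $\pi$ is identified with its vector of positions $(\pi(u))_{u\in P}$, and $Perm(P)$ is the convex hull of these vectors. Series and parallel composition are written $*$ and $+$. We put $x(S)=\sum_{u\in S}x_u$ and $f(S)=\frac12|S|(|S|+1)$. A set $A*B$ is *bipartite* if neither $A$ nor $B$ is series-decomposable.

We start from the following results of von Arnim, Faigle and Schrader [2] and Schulz [16, Corollary 1.2 and Theorem 3.2].

**Theorem 1.1** ([2, 16]). *Let $P$ have the series decomposition $P_1*\cdots*P_k$. Then $\dim Perm(P)=n-k$. If $P$ is series-parallel, then $Perm(P)$ is the solution set of*

$$x(P_i)=f(P_i)+|P_i|(|P_1|+\cdots+|P_{i-1}|),\qquad i=1,\dots,k,\tag{1}$$

$$x(I)\ge f(I),\qquad I\text{ an ideal},\tag{2}$$

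$$|A|x(B)-|B|x(A)\ge\tfrac12|A||B|(|A|+|B|),\qquad A*B\text{ convex and bipartite}.\tag{3}$$

Even the minimal subsystem found in [16] has exponential size in general. An *extended formulation* of a polytope $K$ is a linear system whose solution set projects onto $K$. The *extension complexity* $\mathrm{xc}(K)$ is the least number of inequalities in such a system. We ask how $\mathrm{xc}(Perm(P))$ depends on $P$.

For an antichain, Goemans [9] proved that it is $\Theta(n\log n)$. For series-parallel posets there are exact formulations with one variable for each pair of elements; see Wolsey [19] and Correa and Schulz [6]. Lawler's algorithm [15] optimizes over these polytopes in time $O(n\log n)$, so one might expect Goemans' bound to hold for all of them. To our knowledge, no larger lower bound was known for this class.

The answer is given in terms of Gallai's decomposition [8]. A nonempty set $X\subseteq P$ is *autonomous* if each element outside $X$ is below all of $X$, above all of $X$, or incomparable with all of $X$. It is *strong* if, in addition, every autonomous set meeting $X$ contains $X$ or is contained in $X$. The strong sets are the *nodes* of a tree with root $P$ whose leaves are the singletons. The children of an inner node $X$ inherit a partial order from $P$, and there are three cases.

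- $X$ is a *series node* if it is series-decomposable. Its children are its series components.
- $X$ is a *parallel node* if it is disconnected. Its children are its connected components.
- Otherwise $X$ is a *prime node*.

Series-parallel posets are those without prime nodes. We call parallel and prime nodes *blocks* and define

$$W(P):=\sum_{Q\text{ a block}}|Q|.$$

Thus $W(P)/n$ is the average number of blocks containing an element. Section 2 proves $\mathrm{xc}(Perm(P))=\Omega(W(P)/\log n)$ for all posets. Section 3 proves the upper bound $O(W(P)\log n)$ in the series-parallel case. Section 4 shows, again in that case, that near-linear size is always possible if one formulation may be subtracted from another.

## 2. A lower bound from convex set constraints

Let $C=A*B$ be convex, not necessarily bipartite. The slack of (3) at a linear extension $\pi$ is the number of triples $(a,u,b)\in A\times(P\setminus C)\times B$ with $\pi(a)<\pi(u)<\pi(b)$. Hence the linear extensions in which $C$ is consecutive are the vertices of a nonempty face $F_C$.

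A *rectangle* is a pair $(\mathcal V,\mathcal C)$, where $\mathcal V$ is a set of linear extensions and $\mathcal C$ is a family of such sets $C$, none of which is consecutive in any member of $\mathcal V$. We use the covering bound of Yannakakis [20]: an extended formulation with $r$ inequalities gives $r$ rectangles which together contain every pair $(\pi,C)$ with $C$ not consecutive in $\pi$. Indeed, fix a preimage of each $\pi$. For each inequality, take the $\pi$ whose preimage satisfies it strictly and the $C$ for which it is tight on the whole preimage of $F_C$.

A node other than the root is *heavy* if it has more than half the elements of its parent, and *light* otherwise. Every element lies in at most $\log n$ light nodes. A family $\mathcal Q$ of blocks is *admissible* if

(a) every $Q\in\mathcal Q$ is heavy and has a heavy child $M_Q$;

(b) every $Q\in\mathcal Q$ has a sibling that lies above it in $P$;

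(c) no member of $\mathcal Q$ is the parent of another member.

**Lemma 2.1.** *If $\mathcal Q$ is admissible, then $\sum_{Q\in\mathcal Q}|M_Q|\le 4\log(2n)\,\mathrm{xc}(Perm(P))$.*

**Proof.** We construct a random family of pairs $(\pi,C)$ of which a fixed rectangle contains only a few on average.

Let $Q\in\mathcal Q$. Since $Q$ is not series-decomposable, it has a child $S_Q$ incomparable with $M_Q$. This child is light. By (b), there is a sibling $Q^+$ that covers $Q$ in the order of the siblings.

Two elements of a poset that are incomparable, or form a covering pair, are adjacent in some linear extension: start with all other elements that are below one of the two. We can therefore order the children of every node, compatibly with $P$, so that $S_Q$ immediately precedes $M_Q$ and $Q$ immediately precedes $Q^+$ for all $Q\in\mathcal Q$. By (a) and (c), the children of any node are subject to at most one such requirement.

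For $\beta\in\{0,1\}^{\mathcal Q}$, interchange $S_Q$ and $M_Q$ whenever $\beta_Q=1$ and read the leaves from left to right. This gives a linear extension $\pi_\beta$ in which every node is consecutive. For $Q\in\mathcal Q$ and $u\in M_Q$ we define two objects.

- $\rho(\beta,Q,u)$ arises from $\pi_\beta$ by moving the string $S_Q$ to the place immediately before $u$. It is a linear extension, because $S_Q$ passes only elements of $M_Q$.
- $C(\beta,Q,u)=A*Q^+$, where $A$ consists of the elements of $Q$ that follow $u$ in $\pi_\beta$ after $\beta_Q$ has been set to 1.

Neither object depends on $\beta_Q$. The set $C(\beta,Q,u)$ depends only on the bits of the members of $\mathcal Q$ properly contained in $Q$. If $\beta_Q=1$, it is the interval of $\pi_\beta$ that begins just after $u$ and ends with the last element of $Q^+$. In particular, it is convex. It is not consecutive in $\rho(\beta,Q,u)$, where $u$ separates $S_Q$ from $Q^+$.

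Fix a rectangle $(\mathcal V,\mathcal C)$ and choose $\beta$ uniformly at random. Call $(Q,u)$ *marked* if $C(\beta,Q,u)\in\mathcal C$, and *covered* if in addition $\rho(\beta,Q,u)\in\mathcal V$. Let $\nu$ be the number of covered pairs. For every $\beta$, each of the $\sum|M_Q|$ pairs is covered by one of the rectangles of an optimal formulation. So it suffices to prove $\mathrm E\,\nu\le4\log(2n)$. This takes three steps.

(i) *For each $Q$, at most one pair $(Q,u)$ is covered.* If $u,u'\in M_Q$ and $u$ precedes $u'$ in $\pi_\beta$, then $C(\beta,Q,u)$ is consecutive in $\rho(\beta,Q,u')$. Hence the two pairs are not both covered.

Let $\nu_0$ be the number of blocks $Q$ with $\beta_Q=0$ that occur in a covered pair. Whether $(Q,u)$ is covered does not depend on $\beta_Q$, so $\mathrm E\,\nu=2\,\mathrm E\,\nu_0$.

(ii) *Let $(Q,u)$ be covered with $\beta_Q=0$, and let $(R,z)$ be marked with $\beta_R=1$. Then either $z\in S_Q$, or $z\in M_Q$ and $z$ precedes $u$ in $\pi_\beta$.*

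Let $D$ be the interval of $\pi_\beta$ from the first element of $S_Q$ to the element just before $u$. We must show $z\in D$. The extension $\rho(\beta,Q,u)$ arises from $\pi_\beta$ by rearranging $D$. The set $C=C(\beta,R,z)$ is consecutive in $\pi_\beta$, but not in $\rho(\beta,Q,u)$, by the definition of a rectangle. Thus $C$ meets $D$ without containing it.

Suppose $z\notin D$. Since $C$ begins just after $z$, the element $z$ precedes $D$, and the last element $y$ of $C$ lies in $D$. Now $y$ is the last element of $R^+$, so the nodes $R^+$ and $Q$ meet. We cannot have $Q\subseteq R^+$, because $u$ follows $y$. Hence $R^+\subsetneq Q$, and the common parent of $R$ and $R^+$ is contained in $Q$. By (c) it is not $Q$, so it is contained in a child of $Q$. This child contains $y$ and is therefore $S_Q$ or $M_Q$. But then $z\in S_Q\cup M_Q$ does not precede $D$, a contradiction.

(iii) Consider the following $n+1$ rules for selecting members of $\mathcal Q$.

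- Rule $\emptyset$ selects $Q$ if some pair $(Q,u)$ is marked.
- For $z\in P$, rule $z$ selects $Q$ if $z\in M_Q$ and some pair $(Q,u)$ with $u$ after $z$ in $\pi_\beta$ is marked.

The *score* of a rule is the number of blocks it selects if all of them have bit 0, and is zero otherwise. Reveal the bits in order of increasing $|Q|$. For each rule, we know whether $Q$ is selected before $\beta_Q$ is revealed. So the rule has score at least $t$ with probability at most $2^{-t}$. The largest score $\eta$ therefore satisfies

$$\mathrm E\,\eta\le\sum_{t\ge1}\min\{1,(n+1)2^{-t}\}\le\log(n+1)+1\le\log n+2.$$

We claim that $\nu_0\le\eta+\log n$. If no marked pair has bit 1, then the score of rule $\emptyset$ is at least $\nu_0$. Otherwise choose a marked pair $(R,z)$ with $\beta_R=1$ and with $z$ as late as possible in $\pi_\beta$. All blocks selected by rule $z$ then have bit 0. By (ii), each block $Q$ counted by $\nu_0$ is selected by rule $z$ or satisfies $z\in S_Q$. The latter holds for at most $\log n$ blocks, since the nodes $S_Q$ are light. This proves the claim.

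It follows that $\mathrm E\,\nu=2\,\mathrm E\,\nu_0\le 4\log n+4$. □

**Theorem 2.2.** *Every poset $P$ on $n$ elements satisfies*

$$\mathrm{xc}(Perm(P))\ge\frac{W(P)}{72\log(2n)}.$$

**Proof.** Put $r=\mathrm{xc}(Perm(P))$. Let $n'$ be the number of elements that lie in a block, that is, in a series component $P_i$ with $|P_i|\ge2$. Theorem 1.1 gives $n'\le2\dim Perm(P)\le2r$.

Start with all blocks and discard those whose parent is a parallel node. Their total size is at most that of the parallel nodes, none of which is discarded. So a total size of at least $W(P)/2$ remains.

Next discard the root, the light blocks, and the blocks without a heavy child. An element lies in at most $1+2\log n$ of these, so the loss is at most $2n'\log(2n)$.

Every remaining block has a connected parent, and hence a sibling above or below it. Dualizing $P$ preserves the tree and replaces $Perm(P)$ by an affinely isomorphic polytope. We may thus assume that the blocks with a sibling above them carry at least half of the remaining size. Among them keep those of even depth in the tree or those of odd depth, whichever have the larger total size.

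The resulting family $\mathcal Q$ is admissible, and

$$\sum_{Q\in\mathcal Q}|M_Q|\ge\frac18\Big(\frac{W(P)}2-2n'\log(2n)\Big).$$

Lemma 2.1 now yields $W(P)\le(64r+4n')\log(2n)\le72\,r\log(2n)$. □

## 3. The series-parallel case

A *comparator* replaces two numbers by their minimum and their maximum. There are networks of comparators that sort $m$ numbers with $O(m\log m)$ comparators [1]. Batcher's network merges sorted lists of lengths $m_1$ and $m_2$ with $O((m_1+m_2)\log(1+\min\{m_1,m_2\}))$ comparators; see [3] and [14, Section 5.3.4].

We relax comparators to linear constraints as Goemans [9] does (see also [12]). What has to be added is that the network follows the decomposition tree, so that the constraints (3) can be imposed on its intermediate lists. For a block $Q$, let $s(Q)\ge1$ be the number of elements of $Q$ outside a largest child.

**Theorem 3.1.** *If $P$ is series-parallel, then*

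$$\mathrm{xc}(Perm(P))=O\Big(\sum_{Q\text{ a block}}|Q|\log(1+s(Q))\Big).$$

**Proof.** For every node $X$ we build a network with inputs $(x_u)_{u\in X}$ and an output list $y^X$ of length $|X|$. For a leaf, the output is the input. For a series node, concatenate the lists of the children in their order. For a parallel node $Q$, sort the $s(Q)$ entries coming from all children but a largest one, and merge them with the list of that child. This uses $O(|Q|\log(1+s(Q)))$ new comparators. By induction, if the input is order preserving on $X$, then $y^X$ is its nondecreasing rearrangement.

Now regard the values on all wires as variables. For a comparator with inputs $p,q$ and outputs $p',q'$, require

$$p'+q'=p+q,\qquad p'\le p,\qquad p'\le q.\tag{4}$$

At the root, require

$$y^P=(1,\dots,n).\tag{5}$$

Write $\mathrm{first}_a(y)$ and $\mathrm{last}_a(y)$ for the sums of the first and the last $a$ entries of a list $y$. For any two consecutive children $X,Y$ of a series node, introduce a new variable $t$ and require

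$$\mathrm{last}_a(y^X)\le at-\tfrac12a(a-1),\qquad \mathrm{first}_b(y^Y)\ge bt+\tfrac12b(b+1)\tag{6}$$

for $1\le a\le|X|$ and $1\le b\le|Y|$. If the series node is the root, then (5) implies (6) for a suitable $t$, and we omit these inequalities. All other series nodes are children of blocks. Hence (6) contributes at most $2W(P)$ inequalities, and the system has the asserted size.

Every linear extension $\pi$ extends to a solution: run the network on $\pi$ and put $t=\max_{u\in X}\pi(u)$ in (6).

Conversely, consider any solution. Let $X$ be a node and $I$ an ideal of $X$. Send the incidence vector of $X\setminus I$ through the network of $X$, and follow the sum of the variables on the wires that currently carry a 0. By (4), this sum does not increase at any comparator. The incidence vector is order preserving, so the zeros end on the first $|I|$ outputs. Moreover, (4) shows that the entries of $y^X$ sum to $x(X)$. Taking complements as well, we obtain

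$$x(I)\ge\mathrm{first}_{|I|}(y^X),\qquad x(A)\le\mathrm{last}_{|A|}(y^X)\tag{7}$$

for all ideals $I$ and filters $A$ of $X$. Together with (5), this gives (1) and (2).

Let $A*B$ be convex and bipartite. Since it is connected, the smallest node containing it is a series node. Each of $A$ and $B$ lies in a single child of that node, because neither is series-decomposable. Say $A\subseteq X$ and $B\subseteq Y$, where $X\ne Y$ by minimality. By convexity, $X$ and $Y$ are consecutive, $A$ is a filter of $X$, and $B$ is an ideal of $Y$. With $a=|A|$ and $b=|B|$, inequalities (6) and (7) give

$$a\,x(B)-b\,x(A)\ge\tfrac12ab(b+1)+\tfrac12ab(a-1)=\tfrac12ab(a+b).$$

This is (3), so $x\in Perm(P)$ by Theorem 1.1. □

**Corollary 3.2.** *There is an absolute constant $c$ such that every series-parallel poset $P$ on $n$ elements satisfies*

$$\frac{W(P)}{72\log(2n)}\le\mathrm{xc}(Perm(P))\le c\,W(P)\log n.$$

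*In particular, a family of series-parallel posets has extended formulations of size $n(\log n)^{O(1)}$ if and only if the average number of parallel nodes containing an element is at most $(\log n)^{O(1)}$.*

An antichain has $W(P)=n$, so by [9] the logarithm in the upper bound cannot be removed. Note also that at least $\frac12|Q|s(Q)$ pairs of elements lie in different children of a block $Q$. Up to a constant factor, the bound of Theorem 3.1 therefore never exceeds the number of incomparable pairs.

For the next statement, a *binary tree* is a plane rooted tree in which every inner vertex has two children, viewed as a poset with the root on top. It is a *comb* if every inner vertex has a leaf among its children.

**Corollary 3.3.** *For a comb on $n$ vertices, $\mathrm{xc}(Perm(P))$ is $\Omega(n^2/\log n)$ and $O(n^2)$. For a uniformly random binary tree on $n$ vertices, its expectation is $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$.*

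**Proof.** The blocks are the sets of proper descendants of the inner vertices, so $W(P)$ is the sum of the depths of all vertices. A comb has blocks of sizes $2,4,\dots,n-1$, all with $s(Q)=1$, and Theorems 2.2 and 3.1 apply.

For a random binary tree, $\mathrm E\,W(P)=\Theta(n^{3/2})$ [13, Section 2.3.4.5]. This gives the lower bound. The subtree at a given position, conditioned on having $m$ inner vertices, is uniformly distributed. Its smaller branch has $i$ inner vertices with probability at most $2C_iC_{m-1-i}/C_m=O((i+1)^{-3/2})$, where the $C_i$ are the Catalan numbers. In that case $s(Q)=2i+1$. So the conditional expectation of $\log(1+s(Q))$ is bounded, and Theorem 3.1 gives the upper bound. □

Thus, already for trees, no extended formulation can have fewer inequalities than the formulations of [6, 19] have variables, apart from a factor $O(\log n)$, in the worst case.

## 4. Minkowski differences

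Hertrich and Loho [11] define the *virtual extension complexity* $\mathrm{vxc}(K)$ as the minimum of $\mathrm{xc}(K')+\mathrm{xc}(K'')$ over all polytopes with $K+K'=K''$. It is known that vxc can be exponentially smaller than xc [4], and that it is polynomial whenever linear optimization takes polynomial time and the vertices have polynomial encoding length [21]. For series-parallel posets we prove a near-linear bound.

A *circuit of size $s$* computes $s$ numbers in turn, each the maximum of two linear forms in the inputs and the earlier numbers. Its outputs are linear forms in all these quantities. Linear operations are thus free. By [11, Section 4.1], if a circuit of size $s\ge1$ computes $w\mapsto\max_{x\in K}wx$, then $\mathrm{vxc}(K)=O(s)$. A circuit cannot branch on its input, so we first need two subroutines.

**Lemma 4.1.** *Let $m\ge2$.*

(a) *A circuit of size $O(m\log m)$ computes all the sums $\sum_i(\lambda_j-a_i)_+$ from lists $(a_i)$ and $(\lambda_j)$ of total length $m$.*

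(b) *A circuit of size $O(m\log^2m)$ computes from $F_0,\dots,F_m$ the slopes $\sigma_1\ge\dots\ge\sigma_m$ of their least concave majorant. Equivalently,*

$$\max_i(F_i-i\lambda)=F_0+\sum_i(\sigma_i-\lambda)_+\quad\text{for all }\lambda.$$

**Proof.** (a) For a list $y$ of at most $m$ numbers, the function $\varphi(\lambda)=\sum_i(\lambda-y_i)_+$ is nondecreasing and $m$-Lipschitz. Sort $y$ by a network. The values of $\varphi$ at the sorted entries are linear forms in these entries. Now traverse the network backwards. If $p$ is an input of a comparator with outputs $p'\le q'$, then

$$\varphi(p)=\min\{\varphi(q'),\ \varphi(p')+m(p-p')\}.$$

This yields all the values $\varphi(y_j)$ in their original order. Do this for the joint list $(a,\lambda)$ and for $\lambda$ alone, and subtract. The sums $\sum_i(a_i-\lambda_j)_+$ are obtained too, since they differ from the stated ones by linear forms.

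(b) Let $p=\lfloor m/2\rfloor$. Compute recursively the slopes $a_1\ge\dots\ge a_p$ for $F_0,\dots,F_p$ and $b_1\ge\dots\ge b_{m-p}$ for $F_p,\dots,F_m$. Then

$$\max_i(F_i-i\lambda)=F_p-p\lambda+\max\{U(\lambda),V(\lambda)\},$$

where $U(\lambda)=\sum_i(\lambda-a_i)_+$ is nondecreasing and $V(\lambda)=\sum_j(b_j-\lambda)_+$ is nonincreasing. If $U(\tau)=V(\tau)$, the required numbers $\sigma$ are therefore the $\max\{a_i,\tau\}$ followed by the $\min\{b_j,\tau\}$. It remains to compute such a $\tau$ in size $O(m\log m)$.

Consider the piecewise linear function

$$\Phi(\lambda)=2\lambda-a_p-b_1+\sum_{i<p}(\lambda-a_i)_+-\sum_{j>1}(b_j-\lambda)_+.$$

Its slopes are integers between 2 and $m$, so it has a unique zero $\tau$. If $a_p\ge b_1$, then $\tau=(a_p+b_1)/2$ and $U(\tau)=V(\tau)=0$. Otherwise $\Phi$ equals $U-V$ on $[a_p,b_1]$ and changes sign there. In both cases $\tau$ is suitable.

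Sort the $a_i$ and $b_j$ into a list $y_1\le\dots\le y_m$, and let $d$ be the distance from $\tau$ to the nearest $y_i$. Using (a), compute

$$e_i=\big(\min\{-\Phi(y_i),\Phi(y_{i+1})\}\big)_+\quad(i<m),$$

$$e=\sum_ie_i,\qquad g=m\sum_i\big(\Phi(y_i+e_i/m)-\Phi(y_i)\big).$$

If $d=0$, then $e=g=0$. Otherwise $e_i\ne0$ only for the index with $y_i<\tau<y_{i+1}$. If $r$ is the slope of $\Phi$ on this interval, then $e=rd$. Since $e/m\le d$, we also have $g=r^2d$. The identity $r(2j+1-r)=j(j+1)-(r-j)(r-j-1)$ and the integrality of $r$ show that in both cases

$$d=\max_{1\le j\le m}\frac{(2j+1)e-g}{j(j+1)}.$$

Finally, $\tau$ is one of the $2m$ numbers $c=y_i\pm d$. Every $c$ satisfies $c-\Phi(c)_+\le\tau$, with equality for $c=\tau$. One more application of (a) thus gives $\tau=\max_c(c-\Phi(c)_+)$. □

From now on $P$ is series-parallel, and we use a binary decomposition tree whose inner nodes are of the form $X+Y$ or $X*Y$. For $w\in\mathbb R^P$ and a node $X$, put $h_X(\lambda)=w(X)-\lambda|X|$ and

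$$k_X(\lambda)=\max\{w(I)-\lambda|I|: I\text{ an ideal of }X\}=\sum_{i=1}^{|X|}(\sigma^X_i-\lambda)_+.$$

Here $\sigma^X_1\ge\sigma^X_2\ge\cdots$ are the slopes of the least concave majorant of the points $(|I|,w(I))$, and they sum to $w(X)$. As in Eppstein's treatment of parametric closures [7],

$$k_{X+Y}=k_X+k_Y,\qquad k_{X*Y}=\max\{k_X,\ h_X+k_Y\}.\tag{8}$$

The next lemma restates the optimality of the schedules of Sidney [17] and Lawler [15]; compare also [10].

**Lemma 4.2.** *With the last outer sum taken over the nodes of the form $X+Y$,*

$$\min_{x\in Perm(P)}wx=w(P)+\sum_{u<_Pv}w_v+\sum_{X+Y}\ \sum_{i,j}\min\{\sigma_i^X,\sigma_j^Y\}.$$

**Proof.** For a linear extension $\pi$, the value $w\pi-w(P)$ is the sum, over all pairs of elements, of the weight of the later one. The comparable pairs give the second term.

Consider the pairs in $X\times Y$ at a node $X+Y$. The coefficient of $w_u$, for $u\in X$, is the number of elements of $Y$ before $u$, which is nondecreasing along $\pi$. Replace the weights on $X$, in the order of $\pi$, by $\sigma_1^X,\sigma_2^X,\dots$. No prefix sum decreases and the total is unchanged. By summation by parts, the contribution of these pairs does not increase. After the same replacement on $Y$, it is at least $\sum_{i,j}\min\{\sigma_i^X,\sigma_j^Y\}$.

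For equality, we construct inductively a linear extension of each node $X$ that attains all these bounds within $X$ and has, for every $\lambda$, a prefix attaining $k_X(\lambda)$. Cutting such an extension at the vertices of the concave majorant gives segments whose mean weights, repeated according to length, form $\sigma^X$. For $X*Y$, concatenate the two extensions. For $X+Y$, interleave their segments by nonincreasing mean. Segments $G\subseteq X$ and $H\subseteq Y$ then contribute $|G||H|$ times the smaller mean, as required. In both cases the prefix property follows from (8). □

The circuit below combines heavy paths [18] with the idea, familiar from the parallel evaluation of expressions [5], of composing the operations along a path in a balanced order.

**Theorem 4.3.** *If $P$ is series-parallel, then $\mathrm{vxc}(Perm(P))=O(n\log^4n)$.*

**Proof.** We have $\sum_i\min\{\sigma_i^X,\lambda\}=w(X)-k_X(\lambda)$. By Lemma 4.2, it therefore suffices to compute the numbers $k_X(\sigma_j^Y)$ for all nodes $X+Y$, where we may assume $|Y|\le|X|$. Changing the signs of the input and the output then gives $\max wx$.

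By a *polynomial of degree at most $m$* we mean a function $\max_{0\le i\le m}(F_i-i\lambda)$, stored by its coefficients. Some coefficients may be $-\infty$, in positions that do not depend on $w$. Those lying between finite coefficients can be filled in by linear interpolation without changing the function. Hence Lemma 4.1(b) applies after a shift of indices. For $m,q\le n$, the following operations have size $O((m+1)\log^2n)$, or $O((m+q)\log^2 n)$ in the last case.

- The maximum of two polynomials is taken coefficientwise.
- For their sum, compute both lists $\sigma$, sort the union, and take partial sums.
- To evaluate a polynomial at $q$ points, use both parts of Lemma 4.1.

Join every inner node to a larger child, choosing $X$ at the nodes $X+Y$ above. This splits the tree into paths, which we treat in order of increasing size of their top nodes. Let $X_0\subset\dots\subset X_d$ be such a path, where $X_0$ is a leaf, and put $m=|X_d|$. Each $L_j=X_j\setminus X_{j-1}$ is the top node of an earlier path. So we may assume that $k_{L_j}$ and $\sigma^{L_j}$ have been computed.

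By (8), the vector $(0,k_{X_j},h_{X_j})^{\mathsf T}$ is the max-plus product of a $3\times3$ matrix $T_j$ with $(0,k_{X_{j-1}},h_{X_{j-1}})^{\mathsf T}$. The first row of $T_j$ is $(0,-\infty,-\infty)$, and the third is $(-\infty,-\infty,h_{L_j})$. The second row is

$$(-\infty,k_{L_j},-\infty),\qquad(k_{L_j},h_{L_j},-\infty)\qquad\text{or}\qquad(-\infty,0,k_{L_j}),$$

according as $X_j$ is $X_{j-1}+L_j$, $L_j*X_{j-1}$ or $X_{j-1}*L_j$. All entries have degree at most $|L_j|$.

Bisect $\{1,\dots,d\}$ repeatedly, and compute the product of the $T_j$ over each resulting interval. There are $O(\log n)$ levels, and on each level the degrees of the products sum to at most $m$. This takes size $O(m\log^3n)$. The full product yields $k_{X_d}$ and $\sigma^{X_d}$.

The parallel nodes on the path require at most $m$ values $k_{X_{j-1}}(\lambda)$, with $\lambda$ an entry of $\sigma^{L_j}$. For each of them, split $\{1,\dots,j-1\}$ into $O(\log n)$ of our intervals and assign $\lambda$ to these. The assignment depends only on $P$. Evaluate the matrix of each interval at all its assigned points together. The degrees and the numbers of points both sum to $O(m\log n)$, so this again takes size $O(m\log^3n)$. Each required value then follows from $O(\log n)$ numerical matrix–vector products.

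An element lies in the top nodes of at most $1+\log n$ paths. The total size is therefore $O(n\log^4n)$. □

For combs, Corollary 3.3 and Theorem 4.3 show that one linear program needs nearly quadratic size, whereas the difference of two needs only nearly linear size.

We have not closed the logarithmic gaps in Corollary 3.2. In particular, we do not know whether $\mathrm{xc}(Perm(P))=\Omega(W(P))$ always holds. This would give the exact order $\Theta(n^2)$ for combs.
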